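# Exponential Query Lower Bounds for Active Clustering with Distance-Weak Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised active clustering (SSAC) recovers a clustering with margin $\gamma$ from pairwise same-cluster queries. Kim and Ghosh introduced a $(\nu,\rho)$ local distance-weak oracle, which answers "not-sure" on geometrically ambiguous pairs. They gave a recovery guarantee for $\rho>1/2$ and $\nu\le\gamma+1$, assuming one point near each cluster center. We study how far this guarantee extends. Recovery remains possible for all $\nu$ and $\rho$ if each cluster has a point within $\gamma/\nu$ radii of its center, and this constant is optimal. Small query complexity, however, does not extend. For every $\rho<1/2$, recovering $k$ clusters takes
$$k^{\Omega\left(\min\{\nu^2,\ 1/(\gamma-1)\}\right)}$$
queries once the minimum exceeds an absolute constant, even if every center is itself a data point. We give an algorithm that matches this exponent up to a constant factor, for any number of points and any dimension. Thus abstention based on distance can cost exponentially more than abstention at random.

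## 1 Introduction

A dataset often has many reasonable clusterings, and a domain expert is needed to choose among them. In the SSAC framework of Ashtiani et al. [1], the expert tells us whether two points share a cluster. If the clusters are separated by a margin $\gamma>1$ around their means, the number of queries needed is polynomial in $k$, $1/(\gamma-1)$ and $\log n$.

Kim and Ghosh [8] allowed the expert to abstain. Their local distance-weak oracle does so on close pairs from different clusters, with range set by $\nu$, and on distant pairs from one cluster, with range set by $\rho$. Their remedy is to put a point near a cluster center into each query of the search for the cluster's boundary. We call such a point an *anchor*.

An anchor has to be found before it can be used. Its location depends on the members of the cluster, and the oracle may decline to reveal those members until it is shown the anchor. We prove that this circularity is a real obstacle and determine its cost.

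### 1.1 Our Contributions

Our question is: "If every cluster has an anchor, how many queries does it take to benefit from it?"

The main result is a lower bound (Theorem 1). We construct data on which every cluster contains its own mean and the oracle's answers determine the clustering, yet $k^{\Omega(\min\{\nu^2,1/(\gamma-1)\})}$ queries are necessary. The bound holds for adaptive randomized algorithms with unlimited computation, and even for approximate recovery.

Next, we match the exponent (Theorem 2 and Corollary 3). The difficulty is that an algorithm may be unable to confirm a proposed cluster, so it cannot simply remove the cluster and continue. Our algorithm keeps at most $k$ unconfirmed candidates. It samples from a distribution that reaches a missing cluster no matter which of the candidates are correct.

Finally, we show that two constants in these results are optimal. The anchor radius $\gamma/\nu$ cannot be increased (Theorem 4), and the lower bound fails for every fixed $\rho>1/2$ (Proposition 5).

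**Remark 1.** The main text gives the constructions and ideas. Complete proofs are in Appendices A and B.

### 1.2 Related Work

Ashtiani et al. [1] also proved a query lower bound, but it concerns polynomial-time algorithms and rests on NP-hardness. Bressan et al. [2, 3] obtained unconditional lower bounds that are exponential in the dimension. These use a perfect oracle and more general margins that are not tied to the cluster means. Our instances have the original margin and are easy with a perfect oracle. Mazumdar and Saha [11] and Del Pia et al. [4] study incorrect answers without geometric assumptions.

We borrow several tools. Approximating a mean by a short sample is Maurey's empirical method [12]. It was used for $k$-means by Inaba et al. [7] and combined with guessing by Kumar et al. [10]. Our sampling distribution consists of leverage scores [5], and our hard instances use Gilbert's greedy codes [6]. The instances also exploit the fact that a point in high dimension pulls its own cluster's mean toward itself. Silva-Sánchez and Lederman [13] study this effect for Lloyd's algorithm.

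The closest work is by Kim and Ghosh [8, 9]. The oracle model is theirs, as is the idea of querying with the data point nearest to an estimated center. Those papers contain no lower bounds, and we know of no earlier lower bound specific to this model.

## 2 Problem Setting

### 2.1 Background

Let $\mathcal X$ consist of $n$ points of $\mathbb R^m$, with Euclidean distance $d$. Repeated points are allowed, although our constructions do not need them (Remark 6). For nonempty $P\subseteq\mathcal X$, let $\mu(P)$ be its mean and $r(P)=\max_{x\in P}d(x,\mu(P))$ its radius.

**Definition 1 ($\gamma$-margin clustering).** A partition $\mathcal C=\{C_1,\dots,C_k\}$ with centers $\mu_i=\mu(C_i)$ is a $\gamma$-margin clustering if every point is nearest to its own center and
$$d(y,\mu_i)>\gamma\, r(C_i)\qquad\text{for all } i \text{ and all } y\notin C_i .$$

**Definition 2 (Local distance-weak oracle [8]).** For $x\in C_i$ and $y\in C_j$, the $(\nu,\rho)$ local distance-weak oracle answers $Q(x,y)=0$ (not-sure) if

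- (a) $i\ne j$ and $d(x,y)<(\nu-1)\min\{d(x,\mu_i),d(y,\mu_j)\}$, or
- (b) $i=j$ and $d(x,y)>2\rho\, r(C_i)$.

Otherwise it answers $1$ if $i=j$ and $-1$ if $i\neq j$.

Throughout, $k\ge2$, $\nu\ge\gamma>1$ and $\rho\in(0,1]$. We write
$$\varepsilon=\min\{\gamma-1,1\},\qquad K=k(k+1).$$
All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.2 Problem Formulation

**Definition 3 (Anchored clustering).** A clustering is $c$-anchored if each $C_i$ contains a point within distance $c\,r(C_i)$ of $\mu_i$.

The strongest such assumption is $c=0$, where every center is a data point.

**Definition 4 (Query complexity).** An algorithm receives $\mathcal X$ and the parameters $k,\gamma,\nu,\rho,c$. Let $\mathsf T=\mathsf T(k,\gamma,\nu,\rho,c)$ be the least query budget with which some algorithm recovers every $c$-anchored $\gamma$-margin clustering with probability at least $2/3$, for all $n$ and $m$. If there is no such budget, $\mathsf T=\infty$.

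## 3 Lower Bound for Distance-Weak Oracles

### 3.1 Hiding the Anchors

We place each true center among many decoys, each of which is the center of a different valid clustering. A code keeps the decoys just far enough from the true center to be useless.

Fix an integer $s\ge2$. For $v\in\mathbb Z_k^s$ and $i\in\mathbb Z_k$, let $v+i$ be the word obtained by adding $i$ to every coordinate. Let $W\subseteq\mathbb Z_k^s$ be maximal among the sets that are closed under these shifts and have pairwise Hamming distances at least $s/4$. Put
$$N=|W|,\qquad M=\lceil N/s\rceil,\qquad p=\frac{sM}{2sM+N}\in\Big[\frac13,\frac12\Big).$$

We work in $\mathbb R^k\oplus\mathbb R^{ks}$, with standard bases $\{g_i\}_{i\in\mathbb Z_k}$ and $\{e_{j,\ell}\}_{j\in[s],\ell\in\mathbb Z_k}$. Define
$$u_{j,\ell}=e_{j,\ell}-\frac1{ks}\sum_{j',\ell'}e_{j',\ell'},\qquad \bar u(v)=\frac1s\sum_{j=1}^s u_{j,v_j}.$$
The dataset has three kinds of points:

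- *boundary points*: $M$ copies of each $u_{j,\ell}$;
- *counterweights*: $sM$ copies of each $b_i=2g_i$;
- *inner points*: one copy of $a_{i,v}=g_i+p\,\bar u(v)$ for each $i\in\mathbb Z_k$ and $v\in W$.

Each $w\in W$ defines a clustering $\mathcal C^w$. Its cluster $C_i^w$ consists of all the $a_{i,v}$ with $v\in W$, the copies of $b_i$, and the copies of $u_{j,w_j+i}$ for $j\in[s]$.

**Theorem 1.** *Let $k,s\ge2$, $\rho<1/2$, $1<\gamma\le1+\frac1{8s}$ and $\nu\ge1+10\sqrt s$. Then $N\ge k^{s/7}$, $n\le k(3N+2s)$, and every $\mathcal C^w$ is a $0$-anchored $\gamma$-margin clustering.*

*Let $w$ be uniform in $W$. An algorithm that asks at most $T$ queries to the $(\nu,\rho)$ local distance-weak oracle of $\mathcal C^w$ misclassifies fewer than $n/24$ points with probability at most $(2T+1)/N$. In particular, for every $c\ge0$,*
$$\mathsf T\ \ge\ \tfrac13k^{s/7}-\tfrac12 .$$

Misclassified points are counted under the best matching of cluster labels.

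In the proof, we first show that the center of $C_i^w$ is exactly $a_{i,w+i}$. Each of the cluster's $s$ boundary locations pulls this center toward itself, which creates a margin of order $1/s$. The decoys lie at distance of order $1/\sqrt s$ from the center, which makes the oracle abstain when $\nu$ is of order $\sqrt s$. These two scales explain the two terms in the exponent. We then show that any query avoiding the $k$ true centers has an answer that does not depend on $w$.

### 3.2 Comparison to Other Oracles

With a perfect oracle, the $ks$ queries $Q(u_{j,0},b_i)$ reveal $w$. With a random-weak oracle that answers each query independently with probability $q$, they take $ks/q$ attempts in expectation. The distance-weak oracle requires $k^{\Omega(s)}$ queries on the same data.

For $k=2$ we have $s=\Theta(\log n)$. The dimension is then $O(\log n)$, and we may take $\gamma=1+\Theta(1/\log n)$ and $\nu=\Theta(\sqrt{\log n})$. The query complexity rises from $O(\log n)$ to $\Omega(n)$.

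**Remark 2.** The global distance-weak oracle of [8] replaces condition (a): it answers a pair from different clusters exactly when both points are within $\rho$ radii of their centers. For $\rho<1/2$ and $s\ge\rho^{-2}$, the distances in Appendix B.1 show that these points are precisely the inner points. All the $\mathcal C^w$ then give identical answers, so recovery is impossible. This is why we concentrate on the local model.

## 4 Matching Upper Bound

### 4.1 SSAC by Candidate Elimination

A data point $a$ within $\gamma/\nu$ radii of the center of a cluster $C$ gives an exact membership test: $Q(a,y)=-1$ if and only if $y\notin C$ (Lemma 10). Our algorithm therefore only looks at whether an answer equals $-1$.

For nonempty $P\subseteq\mathcal X$, let $a(P)$ be the point of $P$ nearest to $\mu(P)$, with ties broken by a fixed order.

**Definition 5 (Heavy set).** A nonempty set $P$ is heavy for a probability distribution $\pi$ on $\mathcal X$ if $\pi(x)\ge1/(K|P|)$ for all $x\in P$. Let $\mathcal H(\pi)$ be the family of heavy sets that occur as a cluster in some $\gamma$-margin clustering of $\mathcal X$ into $k$ clusters.

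> **Algorithm 1: SSAC by Candidate Elimination**
>
> Set $\mathcal F=\emptyset$. Repeat the following two phases $k$ times, then output $\mathcal F$.
>
> **Phase 1 (propose).**
> 1. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}(\{\mathbf 1_{\mathcal X}\}\cup\{\mathbf 1_P:P\in\mathcal F\})\subseteq\mathbb R^n$. Set $\pi(x)=\Pi_{xx}/\dim V$.
> 2. *Deterministic version:* add all of $\mathcal H(\pi)$ to $\mathcal F$. *Randomized version:* add the sets proposed by Algorithm 2.
>
> **Phase 2 (eliminate).** While $|\mathcal F|>k$, take $k+1$ distinct members of $\mathcal F$.
> 1. If two of them satisfy $a(R)\in P$ and $P\not\subseteq R$, choose $y\in P\setminus R$. Delete $P$ if $Q(a(R),y)=-1$, and delete $R$ otherwise.
> 2. If there is no such pair, ask $Q(a(P),a(R))$ for all pairs $P\ne R$ among them. Delete one set from a pair whose answer is not $-1$.

The randomized version takes a slack $\tau\in(0,1]$ and a failure probability $\delta$. It also uses a short list $\mathcal R(x)$ of possible radii for the cluster containing $x$, which is computed without queries (Lemma 11).

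> **Algorithm 2: Proposals from Guessed Anchors**
>
> Set $t=\lceil8/\tau^2\rceil$ and $\eta=\lceil256K/\varepsilon^2\rceil$. Run $\lceil4K^t\ln(k/\delta)\rceil$ independent trials.
> 1. Draw $t$ points from $\pi$. Let $a$ be the data point nearest to their mean.
> 2. Draw $y_1,\dots,y_\eta$ from $\pi$. Set $\omega_l=0$ if $Q(a,y_l)=-1$, and $\omega_l=1/\pi(y_l)$ otherwise.
> 3. Set $z=\sum_l\omega_ly_l/\sum_l\omega_l$. End the trial if the denominator is zero.
> 4. Propose each nonempty set $\{x\in\mathcal X:d(x,z)\le(1+\varepsilon/4)r'\}$ with $r'\in\mathcal R(a)$.

**Theorem 2.** *Let $\mathcal C$ be a $c$-anchored $\gamma$-margin clustering, and let $\rho\in(0,1]$ be arbitrary.*

*(a) If $c\le\gamma/\nu$, the deterministic version of Algorithm 1 outputs $\mathcal C$ after $k^{O(1/\varepsilon)}$ queries.*

*(b) If $\tau=\gamma/\nu-c>0$ and $\delta\in(0,1/2]$, the randomized version outputs $\mathcal C$ with probability at least $1-\delta$ after $k^{O(1/\tau^2)}\varepsilon^{-2}\log(1/\delta)$ queries. Its number of arithmetic operations is at most this bound times $\mathrm{poly}(n,m)$.*

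To prove Theorem 2, we show that Phase 2 never deletes a true cluster and that some missing cluster is always heavy for $\pi$. Part (a) then follows by counting heavy sets, and part (b) by estimating the chance of guessing an anchor. Combining this with Theorem 1 determines the exponent.

**Corollary 3.** *Let $\rho<1/2$, $0\le c\le\gamma/(2\nu)$ and $L=\min\{\nu^2,1/(\gamma-1)\}$. If $L$ exceeds an absolute constant, then*
$$k^{\Omega(L)}\ \le\ \mathsf T\ \le\ \frac{k^{O(L)}}{(\gamma-1)^2}.$$

**Remark 3.** Theorem 2 of [8] requires $c<\min\{2\rho-1,\gamma-\nu+1\}$. Our hypothesis is weaker, since it does not involve $\rho$ and
$$\frac\gamma\nu-(\gamma-\nu+1)=\frac{(\nu-\gamma)(\nu-1)}{\nu}\ge0 .$$
The sampling number in their proof also depends on the fraction of each cluster that lies near its center, which can be as small as $1/|C_i|$. Our bounds do not depend on this fraction.

**Remark 4.** The proof of Theorem 2 is unchanged if the oracle gives correct answers to some of the pairs covered by conditions (a) and (b) of Definition 2.

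### 4.2 Sharpness of the Conditions

Beyond the radius $\gamma/\nu$, no number of queries is enough.

**Theorem 4.** *Let $\nu\ge3$, $1<\gamma\le3/2$ and $2\rho<\min\{1-1/\nu,\,1/\gamma\}$. For every $c>\gamma/\nu$ and $k\ge2$, some planar dataset has two different $c$-anchored $\gamma$-margin clusterings whose oracles agree on all pairs. Hence, in this range, $\mathsf T<\infty$ if and only if $c\le\gamma/\nu$.*

Every fixed $\rho<1/2$ satisfies this hypothesis when $L$ is large. On the other side of $\rho=1/2$, the "yes" answers can be used as in [8], and the exponential dependence on $L$ disappears.

**Proposition 5.** *If $\tau=2\rho-1-c>0$, then $\mathsf T\le k^{O(1/\tau^2)}\varepsilon^{-2}$ for every $\nu$.*

**Remark 5.** We include Proposition 5 only to show that the constant $1/2$ in Theorem 1 cannot be raised. Its bound is not optimized.

## 5 Conclusion and Future Work

One sufficiently central point per cluster makes the clustering recoverable from any local distance-weak oracle. When $\rho<1/2$, however, using that point costs a power of $k$ whose exponent is of order $\min\{\nu^2,1/(\gamma-1)\}$.

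Some questions remain. We have not determined the constant in the exponent or treated the endpoint $\rho=1/2$. Our $O(\nu^2)$ bound on the exponent needs $c$ to stay a constant factor below $\gamma/\nu$, and at $c=\gamma/\nu$ we only prove $O(1/\varepsilon)$. Finally, Theorem 2(a) bounds queries but not running time.

## References

[1] H. Ashtiani, S. Kushagra and S. Ben-David. Clustering with same-cluster queries. NIPS, 2016. arXiv:1606.02404.

[2] M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. Exact recovery of mangled clusters with same-cluster queries. NeurIPS, 2020. arXiv:2006.04675.

[3] M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice. On margin-based cluster recovery with oracle queries. NeurIPS, 2021. arXiv:2106.04913.

[4] A. Del Pia, M. Ma and C. Tzamos. Clustering with queries under semi-random noise. COLT, 2022. arXiv:2206.04583.

[5] P. Drineas, M. W. Mahoney and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. SODA, 2006.

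[6] E. N. Gilbert. A comparison of signalling alphabets. Bell System Technical Journal, 31, 1952.

[7] M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG, 1994.

[8] T. Kim and J. Ghosh. Semi-supervised active clustering with weak oracles. arXiv:1709.03202, 2017.

[9] T. Kim and J. Ghosh. Relaxed oracles for semi-supervised clustering. arXiv:1711.07433, 2017.

[10] A. Kumar, Y. Sabharwal and S. Sen. A simple linear time $(1+\varepsilon)$-approximation algorithm for $k$-means clustering in any dimensions. FOCS, 2004.

[11] A. Mazumdar and B. Saha. Clustering with noisy queries. NIPS, 2017. arXiv:1706.07510.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[13] D. Silva-Sánchez and R. R. Lederman. An observation on Lloyd's k-means algorithm in high dimensions. arXiv:2506.14952, 2025.

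## Appendix A. Sampling Inequalities

We repeatedly use one elementary fact. If $\bar Y$ is the average of $t$ independent copies of a random vector $Y$, then
$$\mathbb E\|\bar Y-\mathbb EY\|^2\le\mathbb E\|Y\|^2/t. \tag{1}$$

**Lemma 6.** *Let $C$ be a cluster of a $c$-anchored clustering that is heavy for $\pi$. Draw $t=\lceil8/\tau^2\rceil$ points from $\pi$, and let $a$ be the data point nearest to their mean $z$. With probability at least $K^{-t}/2$, we have $d(a,\mu(C))\le(c+\tau)r(C)$.*

*Proof.* Write $\mu=\mu(C)$ and $r=r(C)$. For uniform samples from $C$, (1) and Markov's inequality give $d(z,\mu)\le\tau r/2$ with probability at least $1/2$. Under $\pi$, every tuple in $C^t$ has at least $K^{-t}$ times its uniform probability. On this event, comparison with the anchor of $C$ gives $d(a,z)\le cr+\tau r/2$, so $d(a,\mu)\le(c+\tau)r$. ∎

**Lemma 7.** *Let $P$ be heavy for $\pi$ and let $\xi\in(0,1]$. Draw $y_1,\dots,y_\eta$ from $\pi$ and set $\omega_l=\mathbf 1[y_l\in P]/\pi(y_l)$. With probability at least $1-8K/(\xi^2\eta)$, the point $z=\sum_l\omega_ly_l/\sum_l\omega_l$ is defined and satisfies $d(z,\mu(P))\le\xi\,r(P)$.*

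*Proof.* We have $\mathbb E\omega_l=|P|$ and $\mathbb E\omega_l^2=\sum_{x\in P}1/\pi(x)\le K|P|^2$. The vectors $Y_l=\omega_l(y_l-\mu(P))$ have mean zero and $\mathbb E\|Y_l\|^2\le K|P|^2r(P)^2$. By (1) and Markov's inequality,
$$\Pr\big[\bar\omega<|P|/2\big]\le\frac{4K}\eta,\qquad \Pr\big[\|\bar Y\|>\xi|P|\,r(P)/2\big]\le\frac{4K}{\xi^2\eta}.$$
The claim follows from $z-\mu(P)=\bar Y/\bar\omega$. ∎

## Appendix B. Proofs and Supplementary Analyses

### B.1 Proofs for the Lower Bound

Assume the hypotheses of Theorem 1. Let $\theta=1/(ks)$ and let $H$ denote Hamming distance. Each $u_{j,\ell}$ has squared norm $1-\theta$, and two different ones have inner product $-\theta$. Hence
$$\|\bar u(v)\|^2=\frac1s-\theta,\qquad \langle u_{j,\ell},\bar u(v)\rangle=\frac{\mathbf 1[v_j=\ell]}s-\theta,\qquad \|\bar u(v)-\bar u(v')\|^2=\frac{2H(v,v')}{s^2}.$$
Define $r>0$ by $r^2=2-p(2-p)/s-(1-p)^2\theta$. Since $\theta\le1/s$, $s\ge2$ and $1/3\le p<1/2$,
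$$\frac32\le2-\frac1s\le r^2<2-\frac5{9s}. \tag{2}$$
Expanding squared norms gives all the distances in the dataset.

| Pair | Squared distance |
|---|---|
| $a_{i,v},\ u_{j,\ell}$ | $r^2+(2p/s)\,\mathbf 1[v_j\ne\ell]$ |
| $a_{i,v},\ a_{i',v'}$ | $2\cdot\mathbf 1[i\ne i']+2p^2H(v,v')/s^2$ |
| $a_{i,v},\ b_{i'}$ | $1+4\cdot\mathbf 1[i\ne i']+p^2(1/s-\theta)$ |
| $u_{j,\ell}\ne u_{j',\ell'}$ | $2$ |
| $u_{j,\ell},\ b_i$ | $5-\theta$ |
| $b_i\ne b_{i'}$ | $8$ |

**Lemma 8.** *The cluster $C_i^w$ has mean $a_{i,w+i}$ and radius $r$, and $\mathcal C^w$ is a $0$-anchored $\gamma$-margin clustering.*

*Proof.* For each $v$, we have $\sum_{i}\bar u(v+i)=\frac1s\sum_{j,\ell}u_{j,\ell}=0$. Since $W$ is closed under shifts, $\sum_{v\in W}\bar u(v)=0$. The $N+2sM$ points of $C_i^w$ therefore sum to
$$Ng_i+2sMg_i+sM\,\bar u(w+i).$$
Their mean is $g_i+p\,\bar u(w+i)=a_{i,w+i}$, which belongs to $C_i^w$.

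By the table, the squared distance from this mean is $r^2$ for the cluster's boundary points, at most $9/8$ for its counterweights, and at most $1/4$ for its inner points. By (2), the radius is $r$.

A point outside the cluster has squared distance from the mean equal to $r^2+2p/s$ or at least $2$. Both values exceed $r^2+\frac5{9s}$, and
$$r^2+\frac5{9s}>\Big(1+\frac5{18s}\Big)r^2>\Big(1+\frac1{8s}\Big)^2r^2\ge\gamma^2r^2 .$$
This proves the margin. As all radii are equal, it also shows that each point is nearest to its own center. ∎

**Lemma 9.** *Let $Q_0(x,y)=1$ if $d(x,y)\le2\rho r$, and $Q_0(x,y)=0$ otherwise. If neither $x$ nor $y$ is a center of $\mathcal C^w$, the oracle of $\mathcal C^w$ answers $Q_0(x,y)$.*

*Proof.* For two points of one cluster, this is Definition 2 with $r(C_i^w)=r$.

Let $x$ and $y$ lie in different clusters. The table gives $d(x,y)\ge r>2\rho r$, so $Q_0(x,y)=0$. It remains to check condition (a) of Definition 2.

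Boundary points and counterweights are at distance at least $1$ from their centers. An inner point that is not a center has squared distance at least $2p^2(s/4)/s^2\ge1/(18s)$ from its center. If the pair contains an inner point, then
$$d(x,y)^2\le5+\frac18<\frac{100}{18}\le\frac{(\nu-1)^2}{18s}.$$
Otherwise $d(x,y)^2\le8<(\nu-1)^2$. Condition (a) holds in both cases. ∎

**Proof of Theorem 1.** Lemma 8 shows that the clusterings are valid, and $n=k(N+2sM)\le k(3N+2s)$.

*Size of the code.* Every word is at distance less than $s/4$ from some word of $W$. Otherwise we could add it to $W$ together with all its shifts, which are at distance $s$ from one another. Let $A$ be the number of coordinates in which a uniform word agrees with a fixed word. Then $\mathbb E\,k^A=(2-1/k)^s\le k^{3s/5}$ for all $k\ge2$. Therefore
$$1\le N\Pr[A>3s/4]\le N\,k^{3s/5-3s/4},$$
and $N\ge k^{3s/20}\ge k^{s/7}$.

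*Separation of the clusterings.* Let $w\ne w'$. The set $C_i^w\setminus C_{i'}^{w'}$ contains $sM$ counterweights if $i\ne i'$, and at least $sM/4$ boundary points if $i=i'$. In both cases it contains at least a fraction $p/4\ge1/12$ of $C_i^w$. The two clusterings thus disagree on at least $n/12$ points under any matching of labels. Consequently, a fixed output misclassifies fewer than $n/24$ points for at most one $w$.

*Counting queries.* Fix the random choices of the algorithm and run it for at most $T$ queries against $Q_0$. This run involves at most $2T$ points. Each is a center for at most one $w$, since $a_{i,v}$ is a center only when $w=v-i$. By Lemma 9, for all but at most $2T$ values of $w$, the real run equals this run and has the same output. That output succeeds for at most one of them. The success probability is therefore at most $(2T+1)/N$, and averaging over the random choices preserves this bound. Success probability $2/3$ requires $T\ge N/3-1/2$. ∎

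### B.2 Proofs for the Upper Bound

**Lemma 10.** *Let $C$ be a cluster of the oracle, and let $a\in\mathcal X$ satisfy $d(a,\mu(C))\le(\gamma/\nu)\,r(C)$. Then $Q(a,y)=-1$ if and only if $y\notin C$.*

*Proof.* The margin forces $a\in C$, so no $y\in C$ gets the answer $-1$. For $y\notin C$,
$$d(a,y)>\gamma r(C)-d(a,\mu(C))\ge(\nu-1)\,d(a,\mu(C)).$$
Condition (a) fails, and the answer is $-1$. ∎

**Lemma 11.** *For each $x\in\mathcal X$, one can compute without queries a list $\mathcal R(x)$ of $O(k/\varepsilon^2)$ numbers with the following property. If $C\ni x$ is a cluster of any $\gamma$-margin clustering into $k$ clusters, then some $r'\in\mathcal R(x)$ satisfies*
$$r(C)\le r'\le(1+\varepsilon/4)\,r(C).$$
*Moreover, if $d(z,\mu(C))\le\varepsilon r(C)/4$, then $C=\{y\in\mathcal X:d(y,z)\le(1+\varepsilon/4)r'\}$.*

*Proof.* Call an integer $j$ occupied if $2^j\le d(x,y)<2^{j+1}$ for some $y\in\mathcal X$. Let $\kappa=\lceil\log_2(3/\varepsilon)\rceil+1$. For each of the $k\kappa$ largest occupied integers $j$ (or all of them, if there are fewer), list a geometric progression of ratio $1+\varepsilon/4$ covering $[2^{j-1},2^{j+3}]$. Also list $0$. The list has $O(k\kappa/\varepsilon)=O(k/\varepsilon^2)$ entries.

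Any other cluster $C'$ satisfies $d(x,\mu(C'))>(1+\varepsilon)r(C')$. The distances from $x$ to its points therefore lie within a factor $(2+\varepsilon)/\varepsilon\le3/\varepsilon$ of each other. They account for at most $\kappa$ occupied integers.

If $r(C)=0$, take $r'=0$. Otherwise let $\Lambda=\max_{y\in C}d(x,y)$ and $j=\lfloor\log_2\Lambda\rfloor$. All larger occupied integers come from the other $k-1$ clusters, so $j$ was used in the list. Since $\Lambda/2\le r(C)\le2\Lambda$, its progression contains a suitable $r'$.

Finally, points of $C$ are within $(1+\varepsilon/4)r(C)$ of $z$. All other points are farther from $z$ than $(1+3\varepsilon/4)r(C)$, which is at least $(1+\varepsilon/4)^2r(C)\ge(1+\varepsilon/4)r'$. ∎

**Lemma 12.** *If $c\le\gamma/\nu$, each iteration of Phase 2 uses $O(k^2)$ queries and deletes a set that is not a cluster of $\mathcal C$.*

*Proof.* If $P\in\mathcal C$, Lemma 10 applies to $a(P)$.

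In Step 1, both $a(R)$ and $y$ lie in $P$, so the answer $-1$ shows $P\notin\mathcal C$. Any other answer shows $R\notin\mathcal C$, because $y\notin R$.

In Step 2, we have $a(R)\notin P$ for all distinct $P,R$ among the $k+1$ sets. Indeed, if $a(R)\in P$, then $P\subsetneq R$ because Step 1 did not apply. But then $a(P)\in R$ and $R\not\subseteq P$, so Step 1 would apply with the roles exchanged.

Two of the $k+1$ points $a(P)$ share a cluster, so some answer $Q(a(P),a(R))$ is not $-1$. For any such pair, $a(R)\notin P$ and $a(P)\notin R$, so Lemma 10 shows that neither set is in $\mathcal C$. ∎

**Lemma 13.** *Suppose $|\mathcal F|\le k$ and $\mathcal C\not\subseteq\mathcal F$. Then some cluster in $\mathcal C\setminus\mathcal F$ is heavy for the distribution $\pi$ of Phase 1.*

*Proof.* The diagonal of $\Pi$ is nonnegative and sums to $\dim V\le k+1$, so $\pi$ is a distribution. Let $U$ be the union of the missing clusters. The algorithm does not know $U$, but
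$$\mathbf 1_U=\mathbf 1_{\mathcal X}-\sum_{P\in\mathcal F\cap\mathcal C}\mathbf 1_P\in V .$$
For $x\in U$, the Cauchy–Schwarz inequality gives
$$1=\langle\Pi\mathbf 1_{\{x\}},\mathbf 1_U\rangle^2\le\Pi_{xx}\,|U|.$$
The largest missing cluster $C$ has $|U|\le k|C|$. Hence $\pi(x)\ge1/(k(k+1)|C|)$ on $C$. ∎

**Lemma 14.** *For every distribution $\pi$, we have $|\mathcal H(\pi)|\le k^{O(1/\varepsilon)}$.*

*Proof.* We first pass to sets of similar position, size and radius. We then show that such sets with close means have a small symmetric difference, and use this to shrink the family repeatedly.

*Step 1: a homogeneous subfamily.* In a heavy set $P$, at least half of the points satisfy $\pi(x)\le2/|P|$. These points have total probability at least $1/(2K)$. By averaging, there is a point $x_0$ such that at least a fraction $1/(2K)$ of the sets $P\in\mathcal H(\pi)$ satisfy
$$x_0\in P,\qquad 1/K\le|P|\,\pi(x_0)\le2 .$$
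Group these sets by size up to a factor of two, and by the number $r'\in\mathcal R(x_0)$ from Lemma 11. The largest group $\mathcal G$ satisfies $|\mathcal H(\pi)|\le(k/\varepsilon)^{O(1)}|\mathcal G|$. Since $(k/\varepsilon)^{O(1)}\le k^{O(1/\varepsilon)}$, it suffices to bound $|\mathcal G|$.

If $r'=0$, the only member of $\mathcal G$ is the set of all copies of $x_0$. Otherwise rescale so that $r'=1$, and let all sizes lie in $[S,2S]$. Write $\mu_P=\mu(P)$. For every $P\in\mathcal G$,
$$d(x,\mu_P)^2\le1\ \ (x\in P),\qquad d(x,\mu_P)^2>\frac{(1+\varepsilon)^2}{(1+\varepsilon/4)^2}\ge1+\varepsilon\ \ (x\notin P). \tag{3}$$

*Step 2: means and symmetric differences.* For $P,R\in\mathcal G$, put $D(P,R)=|P\triangle R|/S\le4$. Let $f(x)=d(x,\mu_R)^2-d(x,\mu_P)^2$. Its average is $d(\mu_P,\mu_R)^2$ over $P$ and $-d(\mu_P,\mu_R)^2$ over $R$. By (3), $f>\varepsilon$ on $P\setminus R$ and $f<-\varepsilon$ on $R\setminus P$. Thus
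$$(|P|+|R|)\,d(\mu_P,\mu_R)^2=\sum_{P\setminus R}f-\sum_{R\setminus P}f\ge\varepsilon|P\triangle R|,$$
which gives
$$D(P,R)\le\frac4\varepsilon\,d(\mu_P,\mu_R)^2. \tag{4}$$

Define $\phi_R(x)=x-\mu_R$ for $x\notin R$, and $\phi_R(x)=\mu_R-x$ for $x\in R$. Then
$$\mu_P-\mu_R=\frac1{|P|}\sum_{x\in P\triangle R}\phi_R(x). \tag{5}$$
Both sets contain $x_0$, so $\|\phi_R(x)\|\le3$ on $P\cup R$, and $d(\mu_P,\mu_R)\le3D(P,R)$. Together with (4), this shows
$$P\ne R\ \Longrightarrow\ D(P,R)\ge\varepsilon/36. \tag{6}$$

*Step 3: halving the diameter.* Let a nonempty $\mathcal G'\subseteq\mathcal G$ have $D$-diameter at most $\alpha\le4$, and put $t=\lceil576\alpha/\varepsilon\rceil$. We claim that some subfamily of diameter at most $\alpha/2$ contains at least a fraction $(\alpha/(8K))^t$ of $\mathcal G'$.

Fix $R\in\mathcal G'$. Add a symbol $\bot$ to $\mathcal X$ and set $\phi_R(\bot)=0$. To each tuple $(x_1,\dots,x_t)$ associate the point
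$$z=\mu_R+\frac\alpha t\sum_{l=1}^t\phi_R(x_l).$$
For $P\in\mathcal G'$, let $\pi_P$ give mass $1/(\alpha|P|)$ to each point of $P\triangle R$ and the remaining mass to $\bot$. This is a distribution because $|P\triangle R|\le\alpha S\le\alpha|P|$. If the tuple is drawn independently from $\pi_P$, then $\mathbb Ez=\mu_P$ by (5), and $\mathbb E\,d(z,\mu_P)^2\le9\alpha^2/t$ by (1). Hence, with probability at least $1/2$,
$$d(z,\mu_P)^2\le18\alpha^2/t. \tag{7}$$

Now let $\pi'$ be the equal mixture of $\pi$ and the point mass at $\bot$. Since $P$ and $R$ are heavy, $\pi'(x)\ge1/(4KS)$ on $P\cup R$. It follows that $\pi'\ge\frac\alpha{4K}\pi_P$ everywhere, including at $\bot$. A tuple drawn from $\pi'$ therefore satisfies (7) with probability at least $\frac12(\alpha/(4K))^t\ge(\alpha/(8K))^t$.

The distribution $\pi'$ does not depend on $P$, so a single $z$ satisfies (7) for at least this fraction of $\mathcal G'$. By (4), any two of these sets are at $D$-distance at most $288\alpha^2/(t\varepsilon)\le\alpha/2$. This proves the claim.

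*Step 4: iteration.* Apply Step 3 with $\alpha_j=4\cdot2^{-j}$ for $j=0,1,\dots$, as long as $\alpha_j\ge\varepsilon/36$. In this range $t_j\le612\alpha_j/\varepsilon$. By (6), the final family has one member. Consequently,
$$\log|\mathcal G|\le\sum_jt_j\log\frac{8K}{\alpha_j}\le\frac{2448}\varepsilon\sum_{j\ge0}2^{-j}\log(2^{j+1}K)=O\Big(\frac{\log k}\varepsilon\Big).\qquad∎$$

**Proof of Theorem 2.** By Lemma 12, every round ends with $|\mathcal F|\le k$, and a true cluster is never deleted. It suffices to show that each round adds a missing cluster if there is one. After $k$ rounds we then have $\mathcal F=\mathcal C$. Let $C$ be the heavy missing cluster given by Lemma 13.

(a) We have $C\in\mathcal H(\pi)$, and this family can be enumerated without queries. By Lemmas 12 and 14, the total number of queries is $k\cdot O(k^2)\cdot k^{O(1/\varepsilon)}=k^{O(1/\varepsilon)}$.

(b) Consider one trial of Algorithm 2. By Lemma 6, $d(a,\mu(C))\le(\gamma/\nu)r(C)$ with probability at least $K^{-t}/2$. On this event, Lemma 10 gives $\omega_l=\mathbf 1[y_l\in C]/\pi(y_l)$. Lemma 7 with $\xi=\varepsilon/4$ then gives $d(z,\mu(C))\le\varepsilon r(C)/4$ with conditional probability at least $1/2$. In that case $C$ is proposed, by Lemma 11.

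A trial thus succeeds with probability at least $K^{-t}/4$, and a round fails with probability at most $\delta/k$. A union bound over the rounds proves correctness.

Each trial uses $\eta$ queries and proposes $O(k/\varepsilon^2)$ sets. Including their elimination, it costs $O(k^3/\varepsilon^2)$ queries. There are $k\lceil4K^t\ln(k/\delta)\rceil$ trials in all, which gives the stated bound. Computing $\pi$, a mean, a nearest point or a ball takes $\mathrm{poly}(n,m)$ operations. ∎

**Proof of Corollary 3.** For the lower bound, take $s=\lfloor L/200\rfloor$. For large $L$, we have $s\ge2$, $\gamma-1\le1/(8s)$ and $(\nu-1)^2\ge\nu^2/2\ge100s$, so Theorem 1 applies. For the upper bound, use Theorem 2(a) if $L=1/(\gamma-1)$. Otherwise use Theorem 2(b), where $\tau\ge1/(2\nu)$. ∎

### B.3 Proofs for the Sharpness Results

**Proof of Theorem 4.** Choose $g$ slightly above $\gamma$ and $h$ slightly above $g/\nu$. Then $g-h<(\nu-1)h$. We can also ensure that
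$$h<\min\{c,1\},\quad 2\rho g<\min\{1,g-h\},\quad \gamma g<2g-h,\quad g^2<3,\quad (\nu-1)h<2(g-h),$$
because these strict inequalities hold at $(g,h)=(\gamma,\gamma/\nu)$. In addition, choose $g$ so that $\nu-1\notin\{2g,\,2\sqrt{g^2+1}\}$.

Let $B_+$ consist of $a_+=(g-h,0)$ and $M$ copies each of $(g,1)$ and $(g,-1)$. Let $B_-$ and $a_-$ be their reflections in the vertical axis, and let $o$ be the origin. Consider the two clusterings
$$\{B_+\cup\{o\},\ B_-\}\qquad\text{and}\qquad\{B_+,\ B_-\cup\{o\}\}.$$

As $M\to\infty$, the centers in both clusterings tend to $(\pm g,0)$. The radius tends to $g$ for the cluster containing $o$, and to $1$ for the other. The inequalities below are strict in the limit, so they hold for large $M$.

Both clusterings are $c$-anchored because $h<c$. The nearest outside point is at distance $g>\gamma$ from the center of the smaller cluster, and at distance $2g-h>\gamma g$ from the center of the larger one. Points other than $o$ are nearest to their own centers in the limit. The same holds for $o$ at every finite $M$, since adding $o$ to $B_\pm$ moves the mean toward $o$.

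It remains to compare the answers.

- *Pairs containing $o$.* Within a cluster, the distance is at least $g-h>2\rho g$. Across clusters, condition (a) holds because $g-h<(\nu-1)h$ and $\sqrt{g^2+1}<2\le\nu-1$. The answer is always $0$.
- *Pairs inside $B_+$ or inside $B_-$.* Copies of one point get the answer $1$. Other pairs are at distance more than $1>2\rho g$ and get the answer $0$.
- *Pairs between $B_+$ and $B_-$ that contain $a_+$ or $a_-$.* The distance is at least $2(g-h)>(\nu-1)h$, so the answer is $-1$.
- *Other pairs between $B_+$ and $B_-$.* Both oracles compare $2g$ or $2\sqrt{g^2+1}$ with a number tending to $\nu-1$. We excluded equality, so they agree.

For $k>2$, add $k-2$ distant singleton clusters. Every pair involving one of them gets the answer $-1$. No algorithm can succeed with probability $2/3$ on both clusterings, so $\mathsf T=\infty$. The converse is Theorem 2(a). ∎

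**Proof of Proposition 5.** We remove one cluster at a time. Let $U$ be the union of the remaining clusters, $C$ the largest of them, and $\pi$ the uniform distribution on $U$. Put $\xi=\epsilon_0/24$, where $\epsilon_0=\varepsilon\tau$.

For $a\in U$, let $Y(a)=\{y:Q(a,y)=1\}$. This set lies in the cluster of $a$. It equals that cluster if $a$ is within $2\rho-1$ radii of the center. Each of the following three steps can be made to fail with probability at most $1/(9k)$ using $k^{O(1/\tau^2)}\varepsilon^{-2}$ queries.

1. Repeat the experiment of Lemma 6 to get a list of $k^{O(1/\tau^2)}$ points of $U$, one of which has $Y(a)=C$.
2. Estimate each $|Y(a)|$ to within $\xi|U|/k\le\xi|C|$ by uniform sampling and Chebyshev's inequality. The set $Y$ with the largest estimate has $|Y|\ge(1-2\xi)|C|$, so it misses at most a fraction $2\xi$ of its cluster $C'$. Hence $Y$ is heavy, $r(Y)\le2r(C')$, and $d(\mu(Y),\mu(C'))\le4\xi r(C')$.
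3. Apply Lemma 7 to $Y$ to obtain a point $z$ with $d(z,\mu(C'))\le6\xi r(C')=\varepsilon\tau\,r(C')/4$.

The data point $a'$ nearest to $z$ is within $(c+\tau)r(C')$ of $\mu(C')$, so $Y(a')=C'$. By Lemma 11, $C'$ is one of $O(k/\varepsilon^2)$ nested balls around $z$. It is the largest one whose farthest point $y$ has $Q(a',y)=1$. Remove $C'$ and repeat. The total failure probability is at most $1/3$. ∎

**Remark 6.** Repeated points can be avoided in both constructions. In Theorem 4, all comparisons are strict, so the copies can be moved slightly apart. In Theorem 1, spread each group of copies along one extra coordinate by tiny offsets that sum to zero, using the same offsets for every boundary location. The means do not change, all radii remain equal, and the strict inequalities giving the margin and the abstentions are preserved.
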